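# Maximum feasible subsystems of linear equations are hard to approximate within $p/\mathrm{polylog}\,p$ unless NP has subexponential algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem Max FLS$^=$ of satisfying as many as possible of $p$ linear equations with integer coefficients and real variables. It is known to be approximable within $O(p/\log p)$ and hard to approximate within $p^{1-\varepsilon}$. We show that, unless NP $\subseteq$ SUBEXP, there is a constant $C$ such that it cannot be approximated within $p/(\log p)^C$. This holds even when 99% of the equations can be satisfied. If $\sigma>0$ is the infimum of the exponents $\beta$ for which 3Sat with $N$ clauses is decidable in time $2^{O(N^\beta)}$, then every $C>1+1/\sigma$ will do. The reduction is deterministic and uses coefficients of polynomial bit length. For randomized algorithms we also prove a converse. With $\sigma_R$ the randomized counterpart of $\sigma$, the supremum of the achievable exponents $C$ lies between $\max\{1,1/(3\sigma_R)\}$ and $1+1/\sigma_R$. It is therefore finite exactly when 3Sat has no randomized subexponential algorithms.

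## 1. Introduction

An instance of Max FLS$^=$, also called Max-Satisfy, is a system $A\boldsymbol x=\boldsymbol b$ of $p$ equations with integer coefficients. The goal is a real vector $\boldsymbol x$ that satisfies the largest number of them. The problem arises when a linear model is fitted to data containing outliers, and when an inconsistent model is repaired by discarding constraints.

Amaldi and Kann proved that Max FLS$^=$ cannot be approximated within $p^\varepsilon$ for some $\varepsilon>0$ unless P = NP [1, Theorem 7]. A weaker bound was found independently by Arora, Babai, Stern and Sweedyk [2]. Feige and Reichman raised the factor to $p^{1-\varepsilon}$ for every $\varepsilon>0$, assuming NP $\not\subseteq$ BPP [6]. Refinements appear in [8, 13]. In particular, Guruswami and Raghavendra showed that for every constant $\delta>0$ it is NP-hard to distinguish optimum $(1-\delta)p$ from optimum $\delta p$ [8]. The best known algorithm, due to Halldórsson, has ratio $O(p/\log p)$ [11]. Thus, in an almost feasible system, one knows how to satisfy logarithmically many equations, while the bound $p^{1-\varepsilon}$ only forbids polynomially many.

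The related minimization problems have seen rapid progress. Dinur, Kindler, Raz and Safra obtained almost polynomial hardness factors for the closest vector problem by assigning signed weights to local views of a proof [5]. In 2026 OpenAI obtained a polynomial factor for the binary nearest codeword problem, and Song improved it to $n^{1-\varepsilon}$ (see [7] for an account of both). Hair and Sahai then reached $n^{1-\varepsilon}$ for the minimum distance of a code over any field [10].

We reduce the gap for Max FLS$^=$ to a power of $\log p$. Our main result, Theorem 10, transforms a formula with $N$ clauses into a system of $p$ equations, for any prescribed $2\le p\le 2^N$. If the formula is satisfiable, $(1-\delta)p$ equations can be satisfied. Otherwise at most $(N\log p/\delta)^{1+\varepsilon}$ can. This excludes the ratio $p/(\log p)^C$ for every $C>1+1/\sigma$, provided that the exponent $\sigma$ of 3Sat is positive. We know of no earlier lower bound of the form $p/\mathrm{polylog}\,p$ for this problem. An assumption stronger than P $\ne$ NP is to be expected, since randomized subexponential algorithms for 3Sat would make all these ratios achievable by randomized algorithms (Proposition 12).

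The closest work in technique is [10]. Signed weights on the points, lines and planes of a grid are used there, together with the expansion theorem of Kalev and Ta-Shma [12] and the transport of one label along coordinate paths. Section 4.2 has the same architecture. Moreover, the main coding theorem of [10], combined with our Lemma 9, already gives a bound $p/(\log p)^C$ with an unspecified $C$ (Proposition A.1). The explicit exponent requires more: a gap $K$ must be produced with only $(NK)^{1+\varepsilon}$ unknowns. We achieve this by the compression of Section 3 and by routing on the grid, as in short probabilistically checkable proofs [15]. The gluing argument of Lemma 4 is in the spirit of the plane test of Raz and Safra [16]. Amplification by dispersers follows Zuckerman [18], and replacing a group of equations by a linear combination goes back to [1, 6].

Section 2 collects definitions and the results we quote. Section 3 shows how to certify a sparse measure with small tables. In Section 4 we derive an almost linear reduction from 3Sat to finding sparse solutions. Section 5 contains the lower and upper bounds for Max FLS$^=$, and Section 6 summarizes them. The appendix treats homogeneous systems and systems with short coefficients.

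## 2. Definitions and known results

Logarithms are in base 2, and $[n]=\{1,\dots,n\}$. The *weight* of a vector is its number of nonzero components.

**Definition 1.** Max FLS$^=$ *can be approximated within* $r(p)$ if a polynomial-time algorithm satisfies at least $opt/r(p)$ equations of every system with $p$ equations, for all large $p$. A randomized algorithm must do so with probability at least $2/3$.

**Definition 2.** Let $\sigma$ be the infimum of the $\beta>0$ such that 3Sat with $N$ clauses is decidable in deterministic time $2^{O(N^\beta)}$. Define $\sigma_R$ in the same way for bounded-error randomized algorithms.

We have $0\le\sigma_R\le\sigma\le1$. Also $\sigma>0$ if and only if NP $\not\subseteq$ SUBEXP $=\bigcap_{\beta>0}\mathrm{DTIME}(2^{n^\beta})$. We do not assume the exponential time hypothesis, of which refutations have been announced according to [10], and we make no claim about the value of $\sigma$.

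The first result we quote is Dinur's quasilinear PCP theorem, followed by the linear-size reduction to bounded occurrences of Papadimitriou and Yannakakis. Taking disjoint copies ensures $M\ge N$.

**Theorem 1** ([4, 14]). *There are constants $0<\gamma_0\le1$ and $b_0$ and a polynomial-time transformation of 3CNF formulas with $N$ clauses into formulas with $M$ clauses of three literals, where $N\le M\le N(\log N)^{O(1)}$ and each variable occurs at most $b_0$ times. Satisfiable formulas remain satisfiable. For an unsatisfiable formula, every assignment falsifies at least $\gamma_0M$ clauses of the output.*

**Theorem 2** (Guruswami, Umans and Vadhan [9, Theorems 1.3 and 1.5]). *Fix $0<\alpha<1$. The following maps are computable in polynomial time.*

(i) *For $2\le k\le p$, a map $\Gamma:[p]\times[D_1]\to[M_1]$ with $D_1=O((\log p\log k)^{1+\alpha})$ and $M_1\le D_1^2k^{1+1/\alpha}$, such that $|\Gamma(I\times[D_1])|\ge kD_1/2$ whenever $|I|=k$.*

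(ii) *For $1\le\kappa\le u$ and $0<\xi<1/2$, a map $\mathrm{Ext}:\{0,1\}^u\times[D_2]\to\{0,1\}^{b}$ with $D_2=(u/\xi)^{O(1)}$ and $b\ge(1-\alpha)\kappa$. If $X$ is uniform on a set of at least $2^\kappa$ strings and $Y$ is independent and uniform, then $\mathrm{Ext}(X,Y)$ is within statistical distance $\xi$ of uniform.*

A field with $q^e$ elements, $q$ prime, can be constructed deterministically in time polynomial in $q$ and $e$ [17]. Its subfields are then found by linear algebra.

**Definition 3.** A *measure* on a finite set $X$ is a function $\mu:X\to\mathbb R$, which may take negative values. Its *mass* is $\sum_x\mu(x)$. It is *$K$-sparse* if its support has at most $K$ elements. The unit mass at $x$ is written $\mathbf 1_x$. The image of $\mu$ under a map $\varphi$ is
$$(\varphi\mu)(y)=\sum_{\varphi(x)=y}\mu(x).$$
An element of a set $S$ is *isolated* by $\varphi$ if no other element of $S$ has the same image.

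Three observations will be used repeatedly.

- Every point of $\operatorname{supp}\varphi\mu$ has a preimage in $\operatorname{supp}\mu$.
- If $x$ is isolated in $\operatorname{supp}\mu$, then $(\varphi\mu)(\varphi x)=\mu(x)\neq0$.
- At most $2(|S|-|\varphi S|)$ elements of $S$ are not isolated.

## 3. Compression of sparse measures

In this section we replace a sparse measure on a large vector space by a small family of small tables tied together by linear equations. We first obtain linear maps that isolate most elements of any small set. We then show that compatible sparse images under these maps come from a single sparse measure.

### 3.1. Isolation

Identify $F^d$ with the polynomials of degree less than $d$ in $Z$, and put
$$J_a^sf=(f(a),f'(a),\dots,f^{(s-1)}(a)).$$
The next lemma and its proof are essentially those of Kalev and Ta-Shma [12]. We give the details because we also need unions of cosets.

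**Lemma 3.** *Let $F$ be a finite field of characteristic $q$ and let $A\subseteq F$. Let $1\le s\le d\le q$, $2\le h\le q$ and $shd\le|A|$. Let $S\subseteq F^d$ be a nonempty union of at most $K$ cosets of a subspace of dimension $u\ge0$, where*
$$|A|\,K\,(sh)^u<h^s.$$
*Then some $f\in S$ is isolated by $J_a^s$ for all but at most $shd$ values $a\in A$. If $u=0$, then moreover $\sum_{a\in A}|J_a^sS|\ge(|A|-shd)|S|$.*

**Proof.** The polynomials $Q(Y_0,\dots,Y_{s-1})$ with all individual degrees below $h$ form a space of dimension $h^s$. Vanishing identically on a parametrized affine subspace of dimension at most $u$ imposes at most $(sh)^u$ linear conditions. Hence some nonzero $Q$ vanishes on all the sets $J_a^sS$. For $f\in S$, the polynomial $Q[f]=Q(f,f',\dots,f^{(s-1)})$ has degree less than $shd$ and vanishes on $A$. It is therefore zero.

Choose $Q$ of least total degree among the nonzero polynomials with individual degrees below $h$ and $Q[f]=0$ for all $f\in S$. It is not constant. Let $Y_j$ be the last variable occurring in it, and let $Q_j=\partial Q/\partial Y_j$. Since $h\le q$, we have $Q_j\ne0$. By minimality $Q_j[f]\neq0$ for some $f\in S$, and $Q_j[f]$ has at most $shd$ roots.

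Let $a$ not be one of these roots. Suppose that $g\in S$, $g\ne f$ and $J_a^sg=J_a^sf$. Then
$$g-f=\lambda(Z-a)^e+\text{higher terms},\qquad \lambda\ne0,\quad j<s\le e<q.$$
Expand $Q[g]-Q[f]$ in the differences $(g-f)^{(i)}$, $i\le j$. The linear terms with $i<j$ and all nonlinear terms vanish at $a$ to order greater than $e-j$. So the coefficient of $(Z-a)^{e-j}$ is
$$Q_j[f](a)\,\lambda\,\frac{e!}{(e-j)!}\ne0,$$
which contradicts $Q[g]=Q[f]=0$. Thus $f$ is isolated by $J_a^s$.

The last assertion follows by removing $f$ and using induction on $|S|$. □

### 3.2. Gluing

From here to the end of Section 4, $m\ge2$ is a constant, $N$ is large and $1\le K\le N^3$. All $o(1)$ terms refer to $N\to\infty$ and are uniform in $K$. Put
$$K^*=K\cdot2^{\lceil(\log N)^{3/4}\rceil}.$$
Choose a prime $q=\Theta((\log N)^{3m})$ and let $h=\lceil q^{1-1/m}\rceil$. Let $w$ be the least positive integer with $h^{mw}>qK^*$, and set
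$$k=mw,\qquad d_0=k+3w.$$
Then $d_0=O(\log N)$, so $4d_0^2h\le q/100$. Since $h^k\le h^mqK^*$,
$$q^{d_0}\le (h^k)^{(m+3)/(m-1)}\le K^{(m+3)/(m-1)}N^{o(1)}.\tag{1}$$

Let $F$ be any finite field of characteristic $q$, and let $k\le s\le d\le2d_0$. Lemma 3 with $A=\mathbb F_q$ gives two properties.

**(P1)** If $S\subseteq F^d$ and $|S|\le K^*$, the average of $|J_a^sS|$ over $a\in\mathbb F_q$ is at least $0.99|S|$. Every nonzero $K^*$-sparse measure has a nonzero image under some $J_a^s$.

**(P2)** If $s\ge k+2w$ and $S$ is a nonempty union of at most $K^*$ cosets of a $w$-dimensional subspace, then some $J_a^s$ isolates some element of $S$.

For (P2) we used $sh\le q\le h^2$.

We need a commuting version of these maps. Regard $x\in F^e$ as a linear form on the polynomials of degree less than $e$ in $T$. For $a\in\mathbb F_q$ define $P_a:F^e\to F^{e-w}$ by
$$(P_ax)(f)=x\big((T-a)^wf\big).$$
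These maps are surjective and satisfy $P_aP_b=P_bP_a$. If $a\ne b$ and $e\ge2w$, the multiples of $(T-a)^w$ and of $(T-b)^w$ of degree less than $e$ span all polynomials of degree less than $e$. Hence
$$\ker P_a\cap\ker P_b=\{0\}.\tag{2}$$

For $e\le q$, the map $x\mapsto x((T-Z)^{e-1})$ is a linear bijection onto the polynomials of degree less than $e$ in $Z$. The $j$th derivative of this polynomial at $a$ is a nonzero constant times $x((T-a)^{e-1-j})$. The bijection therefore carries $\ker P_a$ onto $\ker J_a^{e-w}$. Consequently (P1) and (P2) hold for the maps $P_a$, with $d=e$ and $s=e-w$.

**Lemma 4.** *Let $d_0+w\le d\le2d_0$ and $3K'\le K^*$. Let $\mu_a$, $a\in\mathbb F_q$, be $K'$-sparse measures on $F^{d-w}$ such that $P_b\mu_a=P_a\mu_b$ for all $a,b$. Then there is a $2K'$-sparse measure $\mu$ on $F^d$ with $P_a\mu=\mu_a$ for all $a$.*

**Proof.** We first prove a claim. If a compatible family of $K^*$-sparse measures is not identically zero, then there are $z\in F^d$ and $\lambda\ne0$ such that $\mu_c(P_cz)=\lambda$ for at least $3q/4$ values of $c$.

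Let $S_a=\operatorname{supp}\mu_a$, and let $S_o$ be a largest of these sets. For $b,c\in\mathbb F_q$, let $I_{bc}$ be the set of elements of $S_o$ isolated by $P_bP_c$. Two applications of (P1) show that the average of $|P_bP_cS_o|$ is at least $0.98|S_o|$. So the average of $|S_o|-|I_{bc}|$ is at most $0.04|S_o|$.

By compatibility,
$$P_bP_c\mu_o=P_oP_c\mu_b=P_oP_b\mu_c.$$
For $x\in I_{bc}$, this measure takes the value $\mu_o(x)\ne0$ at the point $\xi=P_bP_cx$. Hence $\xi$ has a preimage in $S_b$ under $P_oP_c$ and a preimage in $S_c$ under $P_oP_b$. These points $\xi$ are distinct and $|S_b|\le|S_o|$. So at most $|S_o|-|I_{bc}|$ of them have several preimages in $S_b$, and the same holds for $S_c$.

Call $(x,b,c)$ *good* if $b,c\neq o$, $x\in I_{bc}$, and both preimages are unique. Denote them by $x_b$ and $x_c$. A uniformly random triple fails to be good with probability at most $0.12+2/q\le1/4$. We can thus fix $x$ and $b$ so that at least $3q/4$ values of $c$ give a good triple. For such $c$ we have $\mu_c(x_c)=\mu_o(x)$ and
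$$P_ox_b=P_bx,\qquad P_ox_c=P_cx,\qquad P_cx_b=P_bx_c.\tag{3}$$

To see the first equation, note that $x$ is isolated by $P_b$. So $P_bx$ lies in the support of $P_b\mu_o=P_o\mu_b$. Any preimage of $P_bx$ in $S_b$ is mapped to $\xi$ by $P_oP_c$, and therefore equals $x_b$. This also shows that $x_b$ does not depend on $c$. The second equation is symmetric. For the third, $x_b$ is isolated by $P_c$, so $P_cx_b$ lies in the support of $P_c\mu_b=P_b\mu_c$. Any preimage of it in $S_c$ is mapped to $\xi$ by $P_oP_b$, and therefore equals $x_c$.

By (2), the map $z\mapsto(P_oz,P_bz)$ is injective on $F^d$. Its image lies in the space $\{(y,y'):P_by=P_oy'\}$, which has dimension $d$, and so equals that space. Hence there is $z$ with $P_oz=x$ and $P_bz=x_b$. By (3), both $P_o$ and $P_b$ annihilate $P_cz-x_c$. So $P_cz=x_c$ by (2), and the claim holds with $\lambda=\mu_o(x)$.

Now subtract $\lambda\mathbf 1_{P_cz}$ from every $\mu_c$. Compatibility is preserved, and $\sum_c|S_c|$ drops by at least $3q/4-q/4=q/2$. This sum is initially at most $qK'$, so the operation can be repeated at most $2K'$ times. All measures stay $3K'$-sparse, so the claim applies until they are all zero. The sum of the measures $\lambda\mathbf 1_z$ used is the required $\mu$. □

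### 3.3. Reduction to small tables

Let $t=\lfloor(\log N)^{2/3}\rfloor$ and $V=\mathbb F_q^{2^td_0}$. We identify $V$ with $F^{d_0}$, where $F$ is the field with $q^{2^t}$ elements.

There is an explicit family $\mathcal H$ of $q^{t+1}=N^{o(1)}$ linear maps $V\to\mathbb F_q^k$ such that
$$\text{every nonzero }K^*\text{-sparse measure on }V\text{ has a nonzero image under some }\Lambda\in\mathcal H.\tag{4}$$
Indeed, view $F^{d_0}$ as $(F')^{2d_0}$, where $F'$ is the subfield with $[F:F']=2$, and apply one of the maps $J_a^{d_0}$. Repeat this $t$ times and finish with one of the maps $J_a^k$. Then (4) follows from (P1).

A *table* is a measure on $\mathbb F_q^{d_0}$ whose values are unknowns.

**Proposition 5.** *Given linear maps $\varphi_1,\dots,\varphi_r:V\to\mathbb F_q^{d_0}$, one can construct, in time polynomial in $N$ and $r$, a homogeneous linear system with integer coefficients in at most $(r+1)N^{o(1)}$ tables, together with measures $\nu_1,\dots,\nu_r$ whose values are integer linear forms in the unknowns, such that:*

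(i) *for every $x\in V$ there is a solution in which every table is a unit mass and $\nu_i=\mathbf 1_{\varphi_ix}$ for all $i$;*

(ii) *for every solution in which all tables are $K$-sparse, there is a $(K^*/2)$-sparse measure $\mu$ on $V$ with $\nu_i=\varphi_i\mu$ for all $i$.*

**Proof.** A *network* of width $d$ over $F$ consists of nodes, links and outputs.

- Each node $v$ carries an unknown measure $\mu_v$ on $F^d$.
- A link is an equation $\alpha\mu_u=\beta\mu_v$, where $\alpha,\beta:F^d\to F^e$ are $F$-linear and $e\le d$.
- An output is a measure $\varphi\mu_v$, where $\varphi:F^d\to\mathbb F_q^{d_0}$ is $\mathbb F_q$-linear.

The pairs $(u,\alpha)$, $(v,\beta)$ and $(v,\varphi)$ are called *ends*. The size of the network is its total number of nodes, links and outputs.

For $d_0+w\le d\le2d_0$, we lower the width to $d-w$ by three operations.

1. Replace each link with $e>k$ by the $q$ links $J_a^k\alpha\mu_u=J_a^k\beta\mu_v$.
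2. Replace each node $v$ by nodes $(v,a)$, $a\in\mathbb F_q$, joined by the links $P_b\mu_{v,a}=P_a\mu_{v,b}$.
3. For each end $(v,\alpha)$ present after operation 1, choose an $F$-linear surjection $R:F^d\to F^{d-w}$ with $\ker R\subseteq\ker\alpha$, and write $\alpha=\alpha'R$. Create a node with measure $\tilde\mu$, and replace $\alpha\mu_v$ by $\alpha'\tilde\mu$ at this end. For each $a$, let $Q_a$ be an $F$-linear surjection with kernel $\ker R+\ker P_a$. Write $Q_a=Q'_aR=Q''_aP_a$, and add the link $Q'_a\tilde\mu=Q''_a\mu_{v,a}$.

The map $R$ exists for the end of a link because $d-k\ge w$. For an output, each of the $d_0$ components is the trace of an $F$-linear form. So its kernel contains an $F$-subspace of dimension $d-d_0\ge w$, and $R$ exists here too.

The size grows by a factor of at most $q^3$. A solution of the old network by unit masses gives one of the new network with the same outputs, by taking images under $P_a$ and $R$.

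Conversely, take a $K'$-sparse solution of the new network, with $4K'\le K^*$. Lemma 4 gives $2K'$-sparse measures $\mu_v$ with $P_a\mu_v=\mu_{v,a}$. At any end, the measure $\Delta=\tilde\mu-R\mu_v$ is $3K'$-sparse and satisfies $Q'_a\Delta=0$ for all $a$.

Suppose that $\Delta\ne0$. By (P2), some $x$ in $S=R^{-1}(\operatorname{supp}\Delta)$ is isolated by some $P_a$. If $x'\in S$ and $Q_ax'=Q_ax$, we can move $x'$ within its coset of $\ker R$ so that $P_ax'=P_ax$, and then $x'=x$. Thus $Rx$ is isolated by $Q'_a$ in $\operatorname{supp}\Delta$, which contradicts $Q_a'\Delta=0$.

Hence $\tilde\mu=R\mu_v$ at every end. The measures $\mu_v$ therefore have the same outputs and satisfy the links obtained after operation 1. By (P1), applied to the $4K'$-sparse measures $\alpha\mu_u-\beta\mu_v$, they also satisfy the original links.

Start with one node on $V=F^{d_0}$, no links, and outputs $\varphi_1,\dots,\varphi_r$. A network of width $d_0$ over $F\neq\mathbb F_q$ is also a network of width $2d_0$ over the subfield $F'$. Then $m+3$ reductions bring its width back to $d_0$. After $(m+3)t$ reductions in all, we have a network of width $d_0$ over $\mathbb F_q$. Its nodes are the tables, its links give the equations, and its outputs are the $\nu_i$.

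The final size is at most $(r+1)q^{3(m+3)t}=(r+1)N^{o(1)}$. Going back through the reductions multiplies sparsity by at most $2^{(m+3)t}$, and $4\cdot2^{(m+3)t}K\le K^*$ for large $N$. This proves (i) and (ii). The time bound follows from (1). □

## 4. Hardness of sparse solutions

Proposition 5 handles strings of length $N^{o(1)}$. We now spread a formula $\Phi$ with $N$ clauses over $N^{1+o(1)}$ such strings. Let $c=\lceil\sqrt{\log N}\rceil$. All lines and planes below are parallel to the coordinate axes.

### 4.1. A labeling problem on a grid

**Lemma 6.** *There is a constant $0<\gamma\le1$ for which the following can be computed from $\Phi$ in polynomial time: a grid $\Omega=\{0,\dots,n-1\}^c$ with $N\le n^c\le N^{1+o(1)}$, and for each line of $\Omega$ a circuit of size $(nc)^{O(1)}$ that declares certain labelings of the line by $\{0,1\}^{6c-2}$ legal. They satisfy the following.*

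(i) *If $\Phi$ is satisfiable, some labeling of $\Omega$ is legal on every line.*

(ii) *Suppose that $\Phi$ is unsatisfiable. If a partial labeling of $\Omega$ extends to a legal labeling on each line that meets its domain, then it is undefined on at least a fraction $\gamma/c$ of $\Omega$.*

**Proof.** Apply Theorem 1 and take $n=\lceil(3M)^{1/c}\rceil$. Then $3M\le n^c\le6M$ for large $N$. Identify the $3M$ occurrences of variables with cells of $\Omega$. Let the permutation $\pi_1$ cycle through the occurrences of each variable, let $\pi_2$ cycle through those of each clause, and let $\pi_3=\pi_2^2$. All three fix the unused cells.

Given $z:\Omega\to\{0,1\}$, say that an occurrence $\omega$ *fails* if $z(\omega)\ne z(\pi_1\omega)$, or if the values $z(\omega),z(\pi_2\omega),z(\pi_3\omega)$ falsify its clause. If $e$ cells fail, then at most $e$ variables receive conflicting values. Some assignment then falsifies at most $(b_0+1)e$ clauses. For unsatisfiable $\Phi$ we get $e\ge\gamma_0n^c/(6(b_0+1))$.

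Every permutation $\pi$ of $\Omega$ is a product of $2c-1$ permutations, each moving cells along a single direction [3]. To see this, form the bipartite multigraph that joins, for each $\omega$, the line of direction $c$ through $\omega$ to the one through $\pi\omega$. It is $n$-regular, so it has a proper edge colouring with $n$ colours, computable in polynomial time. Move each cell along direction $c$ to the layer given by its colour. Permute within the layers by induction, and finish with another move along direction $c$.

Write accordingly $\pi_i=\pi_{i,1}\circ\dots\circ\pi_{i,2c-1}$. The label of $\omega$ consists of bits $z(\omega)$ and $z^{i,j}(\omega)$, for $i\le3$ and $1\le j\le2c-1$. Put $z^{i,0}=z$. A labeling of a line is legal if two conditions hold:

- it satisfies $z^{i,j}(\omega)=z^{i,j-1}(\pi_{i,j}\omega)$ for all $\pi_{i,j}$ that move along the direction of the line;
- none of its cells fails when $z^{i,2c-1}(\omega)$ is used in place of $z(\pi_i\omega)$.

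Part (i) is immediate. For (ii), extend $z$ arbitrarily to all of $\Omega$. If $\omega$ and all the cells $\pi_{i,j}\circ\dots\circ\pi_{i,2c-1}(\omega)$ are labeled, then $\omega$ does not fail. Each unlabeled cell therefore accounts for at most $6c$ failures. So we can take $\gamma=\gamma_0/(36(b_0+1))$. □

### 4.2. Measures on planes

Put
$$\theta=\frac{\gamma}{20c^4},\qquad s=\lceil5\log N\rceil,\qquad D=\lceil8sc^2/\theta^2\rceil.$$
Choose a prime $q'$ between $nD$ and $2nD$, and let $A=\{0,\dots,nD-1\}\subseteq\mathbb F_{q'}$. Write $\bar a$ for $a$ modulo $n$, and define
$$g_a:\mathbb F_{q'}^n\to\mathbb F_{q'}^{s+1},\qquad g_a(x)=(J_a^sx,\;x_{\bar a}).$$

A *face* of $A^c$ is obtained by fixing some coordinates. To a face $G$ we attach the space
$$V_G=\mathbb F_{q'}^{6c-2}\otimes U_1\otimes\dots\otimes U_c,$$
where $U_i=\mathbb F_{q'}^n$ if coordinate $i$ is free and $U_i=\mathbb F_{q'}^{s+1}$ otherwise. For $H\subseteq G$, the restriction $\rho_H:V_G\to V_H$ applies $g_a$ in each coordinate that is free in $G$ and is fixed to $a$ in $H$. Restrictions compose in the obvious way.

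For a point $y$, the *label* of $v\in V_y$ is the vector in $\mathbb F_{q'}^{6c-2}$ obtained by taking the last coordinate in each factor $U_i$. If $L$ is a line and $u\in V_L$, the label of $\rho_yu$ for $y\in L$ depends only on $\bar y\in\Omega$. Thus $u$ labels a line of $\Omega$. We call $u$ *legal* if this labeling is 0–1 valued and legal. An element of the space of a plane is legal if all its restrictions to lines are.

A labeling as in Lemma 6(i) is an element of $V_{A^c}$. Its restrictions to the planes are legal and agree on common faces.

If coordinate $i$ is free in $G$, then $V_G$ has the form $\mathbb F_{q'}^n\otimes T$. Identify $T$ with an extension field of $\mathbb F_{q'}$, so that $J_a^s\otimes\mathrm{id}$ becomes $J_a^s$ over that field. Since $|A|K^*<2^s$, Lemma 3 applies with $h=2$, $d=n$ and $u=0$. Hence fixing one free coordinate at random keeps, on average, at least a fraction
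$$1-\eta,\qquad\text{where }\eta=2s/D\le\theta^2/(4c^2),\tag{5}$$
of the cardinality of any set of at most $K^*$ elements.

**Lemma 7.** *Suppose that all but at most $\theta|A|^{c-2}$ planes $G$ carry a $K^*$-sparse measure $\mu_G$ of mass 1, supported on legal elements of $V_G$. Suppose also that $\rho_H\mu_G=\rho_H\mu_{G'}$ whenever a line or point $H$ lies in two such planes. Then $\Phi$ is satisfiable.*

**Proof.** Every face $H$ of a plane carrying a measure receives a well-defined measure $\mu_H$. Its support $S_H$ is nonempty, since the mass is 1.

Call a point $y$ *good* if all planes through it carry measures and, for every line or plane $G\ni y$, at most $\theta|S_G|$ elements of $S_G$ are not isolated by $\rho_y$. The first condition excludes at most a fraction $\theta$ of the points. By (5), for a random point of $G$ the expected fraction of elements of $S_G$ that are not isolated is at most $4\eta$. Markov's inequality shows that $G$ excludes at most a fraction $4\eta/\theta\le\theta/c^2$ of its points. There are at most $c^2$ parallel classes of lines and planes. So all but a fraction $2\theta$ of the points are good.

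For a good point $y$ and a line or plane $G\ni y$, we have $(1-\theta)|S_G|\le|S_y|\le|S_G|$. Call $v\in S_y$ *simple* if it has exactly one preimage in $S_G$ for every such $G$. Each $G$ excludes at most $\theta|S_G|/2\le\theta|S_y|$ elements. So at most $c^2\theta|S_y|$ elements of $S_y$ are not simple.

Let $y,y'$ be good points of a line $L$, possibly equal. Simple elements $v\in S_y$ and $v'\in S_{y'}$ are *matched* if they have the same preimage in $S_L$. This relation is a partial bijection. At each of the two points, at most $(\theta+c^2\theta)|S_L|$ elements of $S_L$ fail to map to a simple element. With $\kappa=4c^2\theta$, the number of matched pairs is therefore at least
$$(1-\kappa)|S_L|\ge(1-\kappa)\max\{|S_y|,|S_{y'}|\}.\tag{6}$$

If $G$ is a plane containing $L$, then
$$v\text{ and }v'\text{ are matched if and only if they have the same preimage in }S_G.\tag{7}$$
Indeed, the preimage of $v$ in $S_L$ has a preimage in $S_G$, and this must be the unique preimage of $v$ there. The same holds for $v'$. Both directions of (7) follow.

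Choose a point $o$ uniformly and, if it is good, an element $v\in S_o$ uniformly. For $y\in A^c$ consider the path
$$y^j=(y_1,\dots,y_j,o_{j+1},\dots,o_c),\qquad 0\le j\le c.$$
If all its points are good and $v$ can be carried along it by successive matchings, let $f(y)\in S_y$ be the result. Otherwise leave $f(y)$ undefined.

On a path of good points, (6) gives $|S_{y^j}|\le(1-\kappa)^{-c}|S_o|\le2|S_o|$. Matchings are injective, so each step loses at most $2\kappa|S_o|$ of the possible starting elements. For uniform $o$ and $y$, every $y^j$ is uniform. Hence $f(y)$ is undefined with probability at most
$$2\theta(c+1)+2c\kappa\le12c^3\theta<\gamma/c.$$
Fix $o$ and $v$ so that $f$ is undefined on less than a fraction $\gamma/c$ of $A^c$.

Suppose that $y$ and $y'$ differ only in coordinate $i$ and that $f$ is defined at both. Their paths coincide up to step $i-1$. The points $y^{i-1},y^i,y'^i$ are collinear, so the elements reached at step $i$ are matched. For $j>i$, the four points $y^{j-1},y'^{j-1},y^j,y'^j$ lie in one plane. If the elements at step $j-1$ are matched, then (7) shows that all four elements have the same preimage in that plane. So the elements at step $j$ are matched as well. By induction $f(y)$ and $f(y')$ are matched.

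It follows that, on each line $L$ meeting the domain of $f$, all values of $f$ are restrictions of one element of $S_L$. That element is legal.

Finally, split $A$ into $D$ blocks of $n$ consecutive integers. This splits $A^c$ into $D^c$ copies of $\Omega$. On one of them $f$ is undefined on less than a fraction $\gamma/c$. By Lemma 6(ii), applied to the labels of $f$ on that copy, $\Phi$ is satisfiable. □

### 4.3. The linear system

**Theorem 8.** *For every $\varepsilon>0$ there is a deterministic polynomial-time transformation with the following properties. Given a 3CNF formula $\Phi$ with $N$ clauses, $N$ large, and an integer $1\le K\le N^3$, it produces a linear system with integer coefficients and at most $(NK)^{1+\varepsilon}$ unknowns. If $\Phi$ is satisfiable, the system has a 0–1 solution of weight at most $N^{1+\varepsilon}$. Otherwise every real solution has weight at least $N^{1-\varepsilon}K$.*

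**Proof.** Take $m$ with $4/(m-1)\le\varepsilon$. The number of planes is $\binom c2|A|^{c-2}$, and both this number and $\theta|A|^{c-2}$ are $N^{1\pm o(1)}$.

For each plane $G$, build a Boolean circuit of fan-in two that checks whether its input encodes a legal element $u\in V_G$. The circuit also computes the standard binary encoding of $\rho_Hu$ for every line and point $H\subset G$. Its size is polynomial in $|A|$ and $\dim V_G\le6cn^2(s+1)^c$, and hence is $2^{O(\sqrt{\log N}\log\log N)}$. We can therefore assign to each wire its own coordinate of the space $V$ of Section 3.3.

Call $x\in V$ *valid* if these coordinates are the 0–1 values of an accepting computation. Validity is a conjunction of $N^{o(1)}$ conditions, each concerning a triple $\tau(x)$ of coordinates. Let $\psi_H:V\to V$ be the linear map that places the wires encoding $\rho_Hu$ in the first coordinates and sets the other coordinates to zero.

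Apply Proposition 5 separately for each plane, to the $N^{o(1)}$ maps
$$x\mapsto(\Lambda x,\tau(x))\qquad\text{and}\qquad x\mapsto\Lambda\psi_Hx.$$
Here $\Lambda$ ranges over $\mathcal H$, $\tau$ over the conditions, and $H$ over the lines and points of $G$. These maps have at most $k+3\le d_0$ components and are padded with zeros. Add the following linear equations.

1. Every output has mass 1.
2. The output for $(\Lambda,\tau)$ vanishes at all points whose triple violates the condition.
3. If $H$ lies in two planes, their outputs for $\Lambda\psi_H$ are equal.

There are $N^{1+o(1)}$ tables in all. By (1), the number of unknowns is at most $(NK)^{1+\varepsilon}$. If $\Phi$ is satisfiable, Lemma 6(i) and Proposition 5(i) give a solution in which every table is a unit mass. Its weight is $N^{1+o(1)}$.

Now take any real solution, and call a plane *light* if all its tables are $K$-sparse. For a light plane, Proposition 5(ii) gives a $(K^*/2)$-sparse measure $\mu$ on $V$, of mass 1.

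If a triple $\zeta$ violates the condition on $\tau$, the restriction of $\mu$ to $\{x:\tau(x)=\zeta\}$ has image zero under every $\Lambda\in\mathcal H$. By (4) this restriction is zero. Thus $\mu$ is supported on valid vectors. Similarly, for two light planes containing $H$, the difference of their images under $\psi_H$ is $K^*$-sparse, and it vanishes by (4).

Reading off the input wires now gives measures $\mu_G$ on the light planes that are legal and agree on common faces. If $\Phi$ is unsatisfiable, Lemma 7 shows that more than $\theta|A|^{c-2}=N^{1-o(1)}$ planes are not light. Each of them contributes more than $K$ to the weight. □

## 5. Approximability of Max FLS$^=$

### 5.1. Lower bounds

We turn a gap in weight into a gap in the number of satisfied equations. Each new equation tests whether a small set of unknowns vanishes. From now on $n$ denotes the number of unknowns.

**Lemma 9.** *For every $0<\alpha\le1/2$ there are a constant $C_0$ and a deterministic algorithm as follows. Its input is a feasible integer system $E\boldsymbol z=\boldsymbol f$ with $n\ge2$ unknowns, and integers $p\ge2$ and $1\le U\le n$. In time polynomial in $p$ and the input length, it produces a rational affine bijective parametrization $\boldsymbol x\mapsto\boldsymbol z(\boldsymbol x)$ of the solution set and $p$ integer equations in $\boldsymbol x$. If $\boldsymbol f=\boldsymbol0$, the parametrization is linear and the equations are homogeneous. Put*
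$$\ell=C_0(\log p)^{1+\alpha}\Big(\frac nU\log(n\log p)\Big)^{C_0}.$$

(i) *If $\boldsymbol z(\boldsymbol x)$ has weight $W$, then $\boldsymbol x$ violates at most a fraction $\ell W/U$ of the equations.*

(ii) *If $\boldsymbol x$ is rational and $\boldsymbol z(\boldsymbol x)$ has weight at least $U$, then $\boldsymbol x$ satisfies at most $C_0n^{1+2\alpha}$ equations.*

**Proof.** We first construct sets $S_1,\dots,S_p\subseteq[n]$. Let
$$b=\lceil\log n\rceil,\qquad\kappa=\lceil b/(1-\alpha)\rceil,\qquad k_0=2^{\kappa+1}=O(n^{1+2\alpha}).$$
If $p<k_0$, take $p$ equations $0=0$; both assertions then hold.

Otherwise take $\Gamma$ from Theorem 2 with $k=k_0$, and write its values as strings of length $u=O(\log(n\log p))$, with $u\ge\kappa$. Take $\mathrm{Ext}$ with error $\xi=U/2^{b+2}$, truncated to $b$ output bits. Let
$$S_i=\{\mathrm{Ext}(\Gamma(i,y),y'):y\in[D_1],\ y'\in[D_2]\}\subseteq[2^b].$$
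Then $|S_i|\le D_1D_2\le\ell/2$ for a suitable $C_0$. Any $k_0$ indices have at least $2^\kappa$ images under $\Gamma$. Their sets therefore cover all but at most $U/4$ elements of $[2^b]$.

Delete from all sets the elements outside $[n]$, and also those lying in more than $2pD_1D_2/U$ sets. There are fewer than $U/2$ elements of the second kind. Afterwards a subset of $[n]$ of size $W$ meets at most $\ell Wp/U$ of the sets. A subset of size at least $U$ misses fewer than $k_0$ of them.

Let $g=\lceil1/\alpha\rceil$, $Z=4gnp^{2g}$ and $a_i=\sum_{e=0}^{2g-1}i^eZ^e$. These integers are polynomially bounded in $n$ and $p$. They satisfy no relation
$$\sum_{i\in I}\lambda_ia_i=0\qquad\text{with }1\le|I|\le2g\text{ and integers }0<|\lambda_i|<n.\tag{8}$$
Indeed, each sum $\sum_i\lambda_ii^e$ is smaller than $Z$ in absolute value. So (8) would force all $2g$ of these sums to vanish, which is impossible by the Vandermonde determinant.

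The $i$th equation is
$$\sum_{j\in S_i}2^{ja_i}z_j(\boldsymbol x)=0,\tag{9}$$
with denominators cleared. Its coefficients have polynomially many bits. Part (i) holds because (9) is satisfied whenever $S_i$ misses the support of $\boldsymbol z$.

For (ii), call $i$ *accidental* if (9) holds although $S_i$ meets the support of $\boldsymbol z$. Let $v$ be the 2-adic valuation. In an accidental equation, the least valuation of a nonzero term is attained at least twice. So there are distinct $j,j'$ in the support with
$$(j-j')a_i=v(z_{j'})-v(z_j).$$
For each accidental $i$, join one such pair by an edge. Summing around a cycle of length at most $2g$, including a pair of parallel edges, would give a relation (8). The graph therefore has girth greater than $2g$.

Such a graph has at most $n^{1+1/g}+n$ edges. Otherwise it would have a subgraph of minimum degree greater than $n^{1/g}+1$, in which a ball of radius $g$ contains more than $n$ vertices. Hence at most $k_0+2n^{1+\alpha}$ equations are satisfied. □

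We can now prove the main result.

**Theorem 10.** *For every $\varepsilon>0$ there is a deterministic algorithm with the following properties. Its input is a 3CNF formula $\Phi$ with $N$ clauses, $N$ large, an integer $2\le p\le2^N$, and a number $\delta=1/j$ with $j\in\{2,\dots,N\}$. In time polynomial in $N$ and $p$, it produces a system of $p$ linear equations with integer coefficients such that:*

(i) *if $\Phi$ is satisfiable, some rational vector satisfies at least $(1-\delta)p$ equations;*

(ii) *if $\Phi$ is unsatisfiable, no real vector satisfies more than $(N\log p/\delta)^{1+\varepsilon}$ equations.*

**Proof.** We may assume that $\varepsilon<1$ is rational. Take $\alpha=\varepsilon/10$, an integer $C_0$ as in Lemma 9, and $\varepsilon'=\alpha/(6C_0+2)$. Put
$$X=\frac{\log p}{\delta}\le N^2,\qquad K=\lceil X^{1+\alpha}N^\alpha\rceil\le N^3.$$
Apply Theorem 8 with $\varepsilon'$ and $K$. If the resulting system is infeasible, then $\Phi$ is unsatisfiable and we output $p$ equations $0=1$. Otherwise add unknowns constrained to be zero until there are $n=\lfloor(NK)^{1+\varepsilon'}\rfloor$ of them. Apply Lemma 9 with $U=\lceil N^{1-\varepsilon'}K\rceil$.

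We have $n/U\le N^{5\varepsilon'}$, so $\ell\le(\log p)^{1+\alpha}N^{6C_0\varepsilon'}$ for large $N$. If $\Phi$ is satisfiable, there is a solution of weight at most $N^{1+\varepsilon'}$. The fraction of equations that it violates is at most
$$\frac{\ell N^{2\varepsilon'}}{K}\le\frac{(\log p)^{1+\alpha}N^{\alpha}}{X^{1+\alpha}N^\alpha}\le\delta.$$

If $\Phi$ is unsatisfiable, every $\boldsymbol z(\boldsymbol x)$ has weight at least $U$. A subsystem that is feasible over the reals is feasible over the rationals. Its size is therefore at most
$$C_0n^{1+2\alpha}=O\big((NX)^{(1+\alpha)^2(1+2\alpha)}\big).$$
The exponent is less than $1+5\alpha=1+\varepsilon/2$, which proves (ii) for large $N$. □

**Corollary 11.** *For every fixed $\delta>0$, the following hold even for systems in which a fraction $1-\delta$ of the equations can be satisfied.*

(i) *If $\sigma>0$, then Max FLS$^=$ cannot be approximated within $p/(\log p)^C$ for any $C>1+1/\sigma$. The same holds for randomized algorithms with $\sigma_R$ in place of $\sigma$.*

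(ii) *Unless NP has quasipolynomial-time algorithms, it cannot be approximated within $p/2^{(\log p)^\varepsilon}$ for any $\varepsilon>0$.*

(iii) *Unless P = NP, it cannot be approximated within $p^{1-\varepsilon}$ for any $\varepsilon>0$.*

**Proof.** We may assume that $1/\delta$ is an integer greater than 1. On the systems in case (i) of Theorem 10, an approximation within $p/k$ satisfies at least $(1-\delta)k$ equations. If this exceeds the bound in case (ii), then $\Phi$ is decided in time polynomial in $N$ and $p$.

For (i), choose a rational $0<\beta<\sigma$ and $\varepsilon>0$ with $(1+1/\beta)(1+\varepsilon)<C$, and take $p=2^{\lceil N^\beta\rceil}$. The bound in Theorem 10(ii) is then $o((\log p)^C)$. So 3Sat would be decided in time $2^{O(N^\beta)}$, contrary to the definition of $\sigma$. The randomized case is identical.

For (ii) take $\log p=\lceil(2\log N)^{1/\varepsilon}\rceil$, and for (iii) take $p=N^{\lceil2/\varepsilon\rceil}$. In both cases $k\ge N^2$, while Theorem 10 with parameter $1/2$ gives the bound $o(N^2)$. □

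The factor in (iii) is that of [6], and is included to show that it follows from the same reduction.

### 5.2. Upper bounds

The dependence on the exponent of 3Sat cannot be removed. We combine the partitioning method of [11] with reduction modulo a random prime.

**Proposition 12.** *For every $C>0$ with $3C\sigma_R<1$, Max FLS$^=$ can be approximated within $p/(\log p)^C$ by a randomized algorithm.*

**Proof.** Split the equations into blocks of size at most $k=\lceil2(\log p)^C\rceil$. For large $p$ there are at most $p/(\log p)^C$ blocks. It therefore suffices to solve each block optimally and return the best result. For $C\le1$ this can be done by enumeration, so assume $C>1$. Let $I\ge p$ be the input length.

In a given block, keep only a basis of the columns of the coefficient matrix. This leaves at most $k$ variables and does not change which subsystems are feasible. The augmented matrix has at most $2^{2k+1}$ minors, and each nonzero minor has $I^{O(1)}$ prime factors. With probability at least $9/10$, a random prime $r$ with $O(k+\log I)$ bits divides none of the nonzero minors. In that case all ranks are preserved, and the same subsystems are feasible over $\mathbb Q$ and over $\mathbb F_r$.

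Consider a circuit that takes a subset of the block and a vector of $\mathbb F_r^k$. It checks that the subset has a prescribed size and that the vector satisfies its equations. With fast integer multiplication, its size is
$$k^2(k+\log I)^{1+o(1)}\le(\log I)^{3C+o(1)}.$$
Choose $\beta>\sigma_R$ with $3C\beta<1$. Converting the circuit into a 3CNF formula, we can decide its satisfiability in randomized time $2^{o(\log I)}$. Then $O(k)$ such decisions, each repeated to make its error small, find a largest feasible subset.

We solve that subset over $\mathbb Q$ and discard it if it is infeasible. The block with the largest optimum is solved correctly with probability at least $2/3$. □

**Corollary 13.** *Let $C^*$ be the supremum of the $C$ for which Max FLS$^=$ can be approximated within $p/(\log p)^C$ by a randomized algorithm. Then, with $1/0=\infty$,*
$$\max\Big\{1,\frac1{3\sigma_R}\Big\}\le C^*\le1+\frac1{\sigma_R}.$$
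*In particular, $C^*$ is finite if and only if $\sigma_R>0$.*

**Proof.** Combine Corollary 11(i), Proposition 12 and the enumeration algorithm for $C\le1$. □

## 6. Conclusions

Table 1 lists the bounds for Max FLS$^=$. The lower bounds hold for almost feasible systems and come from one deterministic reduction.

**Table 1.** Approximability of Max FLS$^=$ with $p$ equations.

| Assumption | Result | Source |
|---|---|---|
| None | Within $O(p/\log p)$ | [11] |
| P $\ne$ NP | Not within $p^{1-\varepsilon}$ | Corollary 11(iii), cf. [6] |
| NP has no quasipolynomial algorithms | Not within $p/2^{(\log p)^\varepsilon}$ | Corollary 11(ii) |
| NP $\not\subseteq$ SUBEXP | Not within $p/(\log p)^{1+1/\sigma+\varepsilon}$ | Corollary 11(i) |
| $3C\sigma_R<1$ | Within $p/(\log p)^C$, randomized | Proposition 12 |

When $\sigma_R>0$, the best exponent $C^*$ of the logarithm is thus $\Theta(1/\sigma_R)$. Its exact value remains open. If $\sigma_R=1$, for example, we only know that it lies between 1 and 2. It is also open whether Proposition 12 can be derandomized, and whether the explicit exponent of Corollary 11 holds for homogeneous systems or for coefficients in $\{-1,0,1\}$.

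## Appendix: Two variants

In the homogeneous problem we look for a nonzero vector. Equivalently, we look for a hyperplane through the origin that contains as many of $p$ given points as possible. Here we use the following result from the preprint of Hair and Sahai [10, Theorem 1.6]. Nothing outside Proposition A.1 depends on it.

For every fixed $0<\varepsilon<1$, there is a deterministic polynomial-time map from 3CNF formulas to pairs $(H,R)$, where $H$ is an integer matrix with $n$ columns and $R$ is a positive integer. If the formula is satisfiable, the real kernel of $H$ contains a nonzero vector of weight at most $R$. Otherwise all its nonzero vectors have weight greater than $n^{1-\varepsilon}R$.

**Proposition A.1.** *If $\sigma>0$, there is a constant $C$ such that, for every fixed $\delta>0$, no polynomial-time algorithm distinguishes the following two kinds of homogeneous integer systems: those in which some nonzero vector satisfies $(1-\delta)p$ equations, and those in which no nonzero vector satisfies more than $(\log p)^C$.*

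**Proof.** Take $C_0$ from Lemma 9 with $\alpha=1/2$, and apply the quoted result with $\varepsilon=1/(4(C_0+1))$. Let $a$ be a constant with $n\le N^a$, and fix a rational $0<\beta<\min\{1/4,\sigma/a\}$. Put $p=2^{\lceil n^\beta\rceil}$ and $U=\lceil n^{1-\varepsilon}R\rceil$.

If $U>n$, if the kernel is trivial, or if $n$ is below a suitable constant, the formula is decided directly by linear algebra. Otherwise apply Lemma 9 to $H\boldsymbol z=\boldsymbol0$.

In the satisfiable case, the violated fraction is at most
$$\ell R/U\le n^{3/8+1/4-1+o(1)}<\delta.$$
In the unsatisfiable case, no nonzero rational vector satisfies more than $C_0n^2\le(\log p)^{3/\beta}$ equations, and hence no nonzero real vector does. A distinguishing algorithm for $C=3/\beta$ would decide 3Sat in time $2^{O(N^{a\beta})}$, which is impossible because $a\beta<\sigma$. □

The coefficients in (9) are long. They can be shortened if the reduction may use randomness.

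**Proposition A.2.** *If $\sigma_R>0$, the randomized lower bound of Corollary 11(i) holds for systems whose coefficients have $(\log p)^{O(1)}$ bits.*

**Proof.** In (9), replace the numbers $2^{ja_i}$ by independent uniform elements of $[B]$, where $B=100\,n\,2^np^n$. Part (i) of Lemma 9 is unaffected.

Fix a nonempty $T\subseteq[n]$ and $n$ indices $i$ whose sets $S_i$ meet $T$. Impose their equations one at a time on the space of vectors supported in $T$. As long as the current space contains a vector with support exactly $T$, the next equation lowers its dimension with probability at least $1-1/B$. So such a vector survives all $n$ equations with probability at most $n/B$.

By a union bound, with probability at least $0.99$ no vector has $n$ accidental equations. Part (ii) of Lemma 9 then holds as before. After the substitution $\boldsymbol z=\boldsymbol z(\boldsymbol x)$, the coefficients have $(N\log p)^{O(1)}$ bits. This is $(\log p)^{O(1)}$ for $p=2^{\lceil N^\beta\rceil}$. □
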